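# MINIMAX IMPLIED LÉVY DENSITIES WITH FREELY CHOSEN STRIKES AND MATURITIES

Claude

*Autonomous unpublished manuscript*

This paper determines how accurately the Lévy density $\nu$ of an exponential Lévy model can be recovered from $N$ option quotes with Gaussian errors proportional to price. The strikes, and the maturities up to a fixed horizon, are chosen freely in advance. Jumps have finite variation, both tails of $\nu$ are of the type $\exp(-c|z|^p)$ with $1<p<\infty$, and the target $z^3\nu(z)$ has Sobolev smoothness $r\ge 3/2$. Qin and Todorov obtained the exponent $2r/(2r+5)$ for the integrated squared error from a grid of short-dated options. We show that no design improves on $N^{-2r/(2r+5)}$ if $p<2+1/(r+2)$, and that the exponent can be improved for every $p>2+1/(r+2)$. We find the minimax exponent for all $p$. It has up to three regimes and can exceed the parametric value one. Any improvement requires log-strikes that are exponentially large in a power of $N$. We also show that, in this class, prices at all strikes known only up to a bounded factor determine $\nu$ if and only if $p\ge2$.

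*Key words and phrases.* Lévy density, minimax lower bound, optimal design, options, Phragmén–Lindelöf principle, relative error.

## 1. Introduction.

Out-of-the-money option prices range over many orders of magnitude, so it is natural to let the error in a quote be proportional to its price. Qin and Todorov [11] use this error model to estimate $h(z)=z^3\nu(z)$, where $\nu$ is the risk-neutral Lévy density of an asset. When observation error dominates, their integrated squared error is of order $\overline\Delta^{2r/(2r+5)}$. Here $\overline\Delta$ is the mesh of the log-strike grid and $r$ is the smoothness of $h$. In terms of the number $N$ of quotes, this is $N^{-2r/(2r+5)}$ up to a logarithm. They also prove that the rate is optimal in their setting.

That optimality concerns one sampling scheme: a short maturity and a nearly uniform grid of slowly growing width. With proportional errors, however, the logarithm of an extremely small price is measured as accurately as that of any other. Such prices are generated by many jumps and depend on $\nu$ in a strongly nonlinear way. A lower bound for the error model itself has to account for them.

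In this paper, we minimize the worst-case risk over both the estimator and the design. We consider exponential Lévy models with finite variation jumps, tails of the type $\exp(-c|z|^p)$, smoothness $r\ge3/2$ and Gaussian relative errors. The risk is $N^{-2r\gamma+o(1)}$, where

$$
\gamma=\max\Big\{\frac1{2r+5},\ \frac{1+8\alpha}{2r+13},\ \frac\alpha2\Big\},\qquad \alpha=\Big(1-\frac2p\Big)^+ .
$$

Thus the exponent of [11] is optimal over all designs exactly when $p\le2+1/(r+2)$. For lighter tails it is not, and the risk can be much smaller than $1/N$.

The mechanism is the following. Remote quotes locate the cumulant function of the return at large real arguments, with an error that is tiny compared with the function itself. If $p>2$, the maximum principle carries this information to a hyperbolic region of the complex plane. It reveals $h$ near the jump size $z$ up to frequency about $|z|N^{1-2/p}$. Short-dated options are then needed only for small jumps. For the lower bound, we build oscillating perturbations whose frequency grows linearly in $z$, and we modify them so that they escape any $N$ prescribed quotes.

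The faster rates need strikes far beyond those traded. They describe the information contained in the proportional error model and are not a proposal for practice. We show that this is unavoidable: if log-strikes are bounded in absolute value by $\exp(N^{1/(2r+5)})$, then $N^{-2r/(2r+5)}$ is optimal for every $1<p<\infty$.

Three lines of earlier work bear on these results. First, nonparametric calibration of Lévy models at a fixed maturity is studied in [1, 4, 17], and inference from short-dated options in [11, 15, 16]. The closest result is the lower bound of [11], which uses pure-jump models of finite activity. Identification from exact prices of power payoffs is treated in [2], and minimax recovery of a return distribution from random basket quotes in [8]. We know of no earlier minimax result for the Lévy density that optimizes over strikes and maturities.

Second, there are qualitative uniqueness theorems based on tails. By the theorem on bounded moments, which goes back to Phragmén and Picone (see [10]), an integrable function on $[0,b]$ vanishes if its integrals against $e^{nz}$ stay bounded. Riedel showed that the normal law is determined among infinitely divisible laws by the asymptotics of one tail; see [12]. Our use of remote strikes is a quantitative, finite-sample development of this idea.

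Third, two devices in the proofs are classical. The Phragmén–Lindelöf argument at the Gaussian boundary is the one behind Hardy's uncertainty principle [6]. Hiding a function by rotating a contour goes back to Stieltjes' examples for the moment problem [14].

Section 2 introduces the observations and Section 3 the assumptions. Section 4 states the results, Section 5 concludes and Section 6 contains the proofs.

## 2. Setup and notation.

Interest and dividends are zero. The asset price is $e^{x_t}$ with $x_0=0$. Under the risk-neutral measure $\mathbb Q$, $x$ is a Lévy process with $\mathbb E^{\mathbb Q}e^{sx_T}=e^{T\psi(s)}$, where

$$
\psi(s)=\frac{\sigma^2}2(s^2-s)+\int_{\mathbb R}\big(e^{sz}-1-s(e^z-1)\big)\nu(z)\,dz. \tag{2.1}
$$

The out-of-the-money option with maturity $T$ and log-strike $k$ has price

$$
O_T(k)=e^k\,\mathbb E^{\mathbb Q}F_k(x_T),\qquad
F_k(z)=\begin{cases}(e^{z-k}-1)^+,&k>0,\\ (1-e^{z-k})^+,&k\le0.\end{cases} \tag{2.2}
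$$

A *design* is a deterministic list of at most $N$ pairs $(T_i,k_i)\in(0,1]\times\mathbb R$. We observe

$$
\widehat O_i=O_{T_i}(k_i)(1+\xi_i). \tag{2.3}
$$

For $\kappa\in(0,\infty]$, let $\mathcal D_N(\kappa)$ be the set of designs with $\max_i|k_i|\le\exp(N^\kappa)$. The value $\kappa=\infty$ imposes no restriction.

The target is $h(z)=z^3\nu(z)$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, $f^*$ for the Fourier transform of $f$, and $\|f\|_{H^r}^2=\int|f^*(u)|^2(1+u^2)^r\,du$.

## 3. Assumptions.

Fix $1<p<\infty$, $r>0$, $0<a<b$, $0\le\underline\sigma\le\overline\sigma$ and $R\ge2$. The class $\mathcal M_p$ consists of the pairs $(\sigma,\nu)$ satisfying A1 and A2.

**A1.** *We have $\sigma\in[\underline\sigma,\overline\sigma]$ and $\|h\|_{H^r}\le R$.*

**A2.** *We have $\int|z|\exp(|z/b|^p)\nu(z)\,dz\le R$ and, for every $y>0$,*

$$
\int_y^\infty\nu(z)\,dz\ \wedge\int_{-\infty}^{-y}\nu(z)\,dz\ \ge\ R^{-1}\exp\big(-(y/a)^p\big).
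$$

**A3.** *The $\xi_i$ are independent centered normal variables with a fixed positive variance.*

Throughout, $R$ is so large that the reference density

$$
\bar\nu(z)=\exp\big(-(1+z^2)^{p/2}/\bar a^{\,p}\big),\qquad \bar a=(a+b)/2, \tag{3.1}
$$

satisfies A1 and A2 with $R/2$ in place of $R$.

Assumption A1 contains the smoothness condition of [11]. Depending on $\underline\sigma$ and $\overline\sigma$, the diffusion can be absent, known or unknown. Assumption A2 requires finite variation, as [11] does, and allows infinite activity. It fixes the tail index $p$ but not the shape of the tails. Gaussian jumps, as in [9], have $p=2$. The models in $\mathcal M_p$ satisfy the assumptions of [11] on the price process, and A3 is a special case of the error model used there.

## 4. Lévy density recovery under optimal design.

Define

$$
\mathcal R_N=\inf_{\mathcal D_N(\kappa)}\ \inf_{\hat h}\ \sup_{\mathcal M_p}\ \mathbb E\|\hat h-h\|^2,
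$$

where the second infimum is over all estimators based on (2.3). Set

$$
\alpha=(\kappa\wedge1)\Big(1-\frac2p\Big)^+,\qquad
\gamma=\max\Big\{\frac1{2r+5},\ \frac{1+8\alpha}{2r+13},\ \frac\alpha2\Big\}. \tag{4.1}
$$

**THEOREM 1.** *Suppose A3 holds, and let $1<p<\infty$ and $\kappa\in(0,\infty]$.*

(a) *If $r\ge1/2$ and $\alpha<1/(2r+5)$, then $\mathcal R_N\asymp N^{-2r/(2r+5)}$.*

(b) *If $r\ge3/2$, then $\mathcal R_N=N^{-2r\gamma+o(1)}$ as $N\to\infty$.*

For unrestricted strikes, part (b) gives the following exponents.

| Tail index | Exponent $2r\gamma$ | Quotes used to attain it |
|---|---|---|
| $p\le2+\frac1{r+2}$ | $\frac{2r}{2r+5}$ | short-dated |
| $p>2+\frac1{r+2}$ and $(2r-3)(1-\frac2p)<2$ | $\frac{2r(9-16/p)}{2r+13}$ | short-dated near the money, and remote |
| $(2r-3)(1-\frac2p)\ge2$ | $r(1-\frac2p)$ | remote |

For example, if $r=2$, the exponent is $4/9$ for all $p\le9/4$, and it is $20/17$ at $p=4$.

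**REMARK 4.1.** A lower bound persists when the class is enlarged. Part (a) with any $p<2$ therefore applies to the Itô semimartingales of [11], with sufficiently large fixed constants in their assumptions. For that class and $r\ge1/2$, no design improves on $N^{-2r/(2r+5)}$. Our upper bounds are for Lévy models only.

The improvement for light tails comes from the next result. It needs neither a short maturity nor a probabilistic model for the errors.

**THEOREM 2.** *Let $2<p<\infty$ and $r>0$, and fix $T\in(0,1]$. Consider the design with maturity $T$ and log-strikes $\pm\exp(j/\ln^2N)$, $1\le j\le N/2$. There are an estimator $\hat h$ with $\|\hat h\|_{H^r}\le R$ and constants $C,N_0$ with the following property. If $N\ge N_0$, the model is in $\mathcal M_p$, and*

$$
e^{-N}\le|\widehat O_i|/O_T(k_i)\le e^N\qquad\text{for all } i, \tag{4.2}
$$

*then, for every $\rho\in[0,1]$,*

$$
\int_{|z|\ge\rho}(\hat h-h)^2\,dz\le(\ln N)^C\big(\rho N^{1-2/p}\vee N^{1/2-1/p}\big)^{-2r}. \tag{4.3}
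$$

Theorem 2 gives polynomial rates at a fixed maturity, even in the presence of a diffusion. The optimal rates of [1] in that situation are logarithmic. The two statements are compatible because the errors in [1] are not proportional to the price.

The last result shows that the restriction on $p$ in Theorem 2 reflects a change in identification at Gaussian tails.

**THEOREM 3.** (a) *Let $2\le p<\infty$. If two models in $\mathcal M_p$ satisfy $\sup_k|\ln(O^1_T(k)/O^2_T(k))|<\infty$ for some $T\in(0,1]$, then they have the same Lévy density.*

(b) *Let $1<p<2$. There are models in $\mathcal M_p$, indexed by $t\in[0,1]$ and with distinct Lévy densities, such that $|\ln(O^t_T(k)/O^0_T(k))|\le Ct$ for all $k\in\mathbb R$ and $T\in(0,1]$.*

The two thresholds are different. For $2\le p<2+1/(r+2)$, prices known up to a bounded factor determine $\nu$, but $N$ remote quotes do so too slowly to improve the minimax rate.

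## 5. Conclusion.

For the Lévy models considered here, with $r\ge3/2$ and Gaussian relative errors, the exponent of Qin and Todorov is optimal over all deterministic designs precisely when $p\le2+1/(r+2)$. Beyond this threshold, (4.1) gives the full extent of the possible improvement and its dependence on the strike range. We have not determined the factor $N^{o(1)}$ in Theorem 1(b), and we do not treat randomized or sequential designs.

## 6. Proofs.

The positive constants $c$ and $C$ may change between occurrences. They do not depend on $N$, the design or the model in $\mathcal M_p$. In the proofs of Theorems 2 and 3(a), they may depend on the fixed $T$. We always take $N$ sufficiently large. Lemmas 1–3 are proved in Section 6.6.

### 6.1. *Tilting and notation.*

Put $q=p/(p-1)$, $o_T(k)=e^{-k}O_T(k)$ and $\mathcal Lf(s)=\int e^{sz}f(z)\,dz$. We use the same notation for transforms of measures. The function $\psi$ is entire, it is convex on $\mathbb R$, and $\psi'''=\mathcal Lh$. Young's inequality and A2 give $|\psi''(s)|\le Ce^{C|\Re s|^q}$. Hence

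$$
|\psi(s)|+|\psi'(s)|+|\psi''(s)|\le C(1+|s|^2)e^{C|\Re s|^q}. \tag{6.1}
$$

For real $\theta$, let $d\mathbb Q_\theta=e^{\theta x_T-T\psi(\theta)}d\mathbb Q$, with expectation $\mathbb E_\theta$. Under $\mathbb Q_\theta$, the process $x$ is Lévy on $[0,T]$ with Lévy density $\nu^\theta(z)=e^{\theta z}\nu(z)$ ([13], Section 33). The variable $Y=x_T-k$ has mean $T\psi'(\theta)-k$ and variance $V=T\psi''(\theta)$. If $|\theta|\ge2$ and $\theta k\ge0$, then

$$
o_T(k)=e^{T\psi(\theta)-\theta k}\,\mathbb E_\theta\phi_\theta(Y),\qquad
\phi_\theta(y)=e^{-\theta y}|e^y-1|1_{\{\theta y>0\}}. \tag{6.2}
$$

Note that $0\le\phi_\theta(y)\le e^{-|y|}$ and $\int\phi_\theta=1/(\theta^2-\theta)$. We also set

$$
c_0=\tfrac14(a^p/2)^{q-1},\qquad z_\theta=4c_0|\theta|^{q-1},\qquad M_\theta=e^{c_0|\theta|^q},
$$

so that $\exp(|\theta|z_\theta-(z_\theta/a)^p)=M_\theta^2$.

Let $\bar\psi$ be the function (2.1) of the model $(\overline\sigma,\bar\nu)$. To a quote $(T,k)$ we attach a tilt $\theta(T,k)$. It is the solution of $T\bar\psi'(\theta)=k$ if that solution has modulus at least 2. Otherwise it is $2$ for $k>0$ and $-2$ for $k\le0$.

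Given $p_1>p$, call a model in $\mathcal M_p$ *admissible* if

$$
\sigma=\overline\sigma,\qquad \nu\ge\bar\nu,\qquad \int|z|e^{|z|^{p_1}}(\nu-\bar\nu)\,dz\le1.
$$

Let $G$ be smooth and zero on $(-\infty,0]$, with all derivatives decaying faster than any exponential, and suppose $|G(z)|\le Ce^{-z^{p_1}}$ for $z>0$. Adding $t(G''+G')$ to $\nu$ adds $t(s^2-s)\mathcal LG(s)$ to $\psi(s)$. By Fourier inversion, $o_T(k)$ is the integral of $e^{T\psi(s)-sk}/(2\pi i(s^2-s))$ over $\Re s=2$ for calls and over $\Re s=-2$ for puts. Differentiation gives $\partial_to_T(k)=T\,\mathbb E^{\mathbb Q}G(k-x_T)$. Along a segment of admissible models, Lemma 3 therefore yields

$$
|\partial_t\ln O_T(k)|\le C\big(1+\theta^2|\mathcal LG(\theta)|1_{\{TM_\theta\ge1\}}\big),\qquad\theta=\theta(T,k). \tag{6.3}
$$

### 6.2. *Proof of Theorem 1: lower bounds.*

Let $\rho=N^{-\beta}$ and $U=N^{\gamma'}$, where

$$
0\le\beta\le\alpha/2,\qquad \gamma'>\beta\vee(\alpha-\beta),\qquad(2r+5)\gamma'-8\beta\ge1. \tag{6.4}
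$$

Suppose that $r\ge3/2$, or that $\beta=0$ and $r\ge1/2$. We show that every design in $\mathcal D_N(\kappa)$ has minimax risk at least $cU^{-2r}$. Part (a) follows with $\beta=0$ and $\gamma'=1/(2r+5)$. Part (b) follows with $\beta=(\alpha-\gamma)^+$ and any $\gamma'>\gamma$.

*Step 1: an oscillating window.* Take a noninteger $p'>p\vee2$, some $p_1\in(p,p')$, and $\epsilon>0$. Since $\sin(\pi p'/2)\ne0$, there is $\zeta\in\mathbb C$ with $\Re\zeta=\Re(\zeta e^{i\pi p'/2})=1$. The smooth function $1-\Re(\zeta e^{ip'\varphi})$ vanishes at $\varphi=0$ and $\varphi=\pi/2$. It is therefore at most $A\sin2\varphi$ on $[0,\pi/2]$, for some $A\ge1$. Put

$$
n=N^{(\kappa\wedge1)+\epsilon},\quad Z=n^{1/p'},\quad P=AZ^{p'-2},\quad\Theta=\frac n{2Z},\quad U_0=\rho^{-1}\vee P\rho .
$$

By (6.4), we can fix $p'$ close to $p\vee2$ and $\epsilon$ small so that

$$
U_0\le N^{-\epsilon}U,\qquad \Theta\rho\to\infty. \tag{6.5}
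$$

Define $w=0$ on $(-\infty,0]$ and, on the rest of the closed first quadrant,

$$
w(z)=\exp\Big(-(1-i)\frac z\rho-(1+i)\frac\rho z+iPz^2-\zeta z^{p'}\Big). \tag{6.6}
$$

The choice of $A$ and $P$ gives

$$
|w(z)|\le\exp\big(-|z|/\rho-\rho/|z|-|z|^{p'}\big) \tag{6.7}
$$

on the quarter disc of radius $Z$. Equality holds on all of $(0,\infty)$.

Write

$$
W(t)=e^{-(t+1/t)/4}1_{\{t>0\}},\qquad \Xi(z)=\exp\big(-(1+z^2)^{p_1/2}\big).
$$

For $z=\rho t>0$ and $l\ge1$, the $l$th derivative of the exponent in (6.6) is bounded by $C_lU_0^l(t+1/t)^{C_l}$. Hence

$$
|w^{(l)}(z)|\le C_lU_0^l\,W(z/\rho)^2e^{-z^{p'}},\qquad z>0,\ l\ge0. \tag{6.8}
$$

*Step 2: adjusting to the design.* Let $\theta_1,\dots,\theta_{N_1}$ be the tilts $\theta=\theta(T_i,k_i)$ for which $\theta>\Theta$ and $T_iM_\theta\ge1$. If $\kappa<1$, there are none. Indeed, Lemma 1(iii) and $\Theta^q\ge cn$ would give $k_i\ge cM_\Theta>\exp(N^\kappa)$.

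Put $\tau=Z/N$, and let $\mu$ be the convolution of the $N_1$ signed measures $\delta_0-e^{-\theta_i\tau}\delta_\tau$. The empty convolution is $\delta_0$. Then $\mu$ is supported in $[0,Z]$, and

$$
\mathcal L\mu(\theta)=\prod_i\big(1-e^{(\theta-\theta_i)\tau}\big)
$$

vanishes at each $\theta_i$ and lies in $[0,1]$ for $\theta\le\Theta$. If $N_1>0$, then $\Theta\tau=N^\epsilon/2$. So in all cases

$$
\int e^{\Theta y/2}\,|\mu-\delta_0|(dy)\le\big(1+e^{-N^\epsilon/4}\big)^N-1\le N^{-\epsilon}. \tag{6.9}
$$

For $0\le y\le Z$ and $z>y$, we have $W((z-y)/\rho)^2\le e^{\Theta y/4}W(z/\rho)^2$ by (6.5). We also have $\Theta y/4\ge y^{p'}/8$. Therefore

$$
W\big((z-y)/\rho\big)^2e^{-(z-y)^{p'}}\le Ce^{\Theta y/2}\,W(z/\rho)^2\,\Xi(z). \tag{6.10}
$$

Let $J=\lceil\rho U\rceil$. For $1\le j\le J$, put $u_j=2\pi(J+j)/\rho\asymp U$ and

$$
G_j=\mu*\Re\big(w(z)e^{iu_jz}\big).
$$

By (6.8)–(6.10),

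$$
|G_j^{(l)}(z)|\le C_lU^l\,W(z/\rho)^2\,\Xi(z). \tag{6.11}
$$

Consider $\int_0^\infty e^{(\theta+iu_j)z}w(z)\,dz$ for real $\theta\le\Theta$. Replace the segment $[0,Z]$ by $[0,iZ]$ followed by the arc from $iZ$ to $Z$. By (6.7), the imaginary segment contributes at most $Ce^{-2\sqrt{\rho u_j}}$. The arc and the half-line $[Z,\infty)$ contribute at most $CZe^{-n/2}$. Since $\rho U\ge N^\epsilon$, we obtain $|\mathcal LG_j(\theta)|\le e^{-N^c}$.

For $\theta\le-U^3$, three integrations by parts give $|\mathcal LG_j(\theta)|\le CU^3|\theta|^{-3}$. Hence $\theta^2|\mathcal LG_j(\theta)|\le C$ for all $\theta\le\Theta$. Also $\mathcal LG_j(\theta_i)=0$ for every $i$. Consequently, *for each $G_j$ the right-hand side of (6.3) is bounded by a constant at every quote of the design.*

*Step 3: near orthogonality.* For $\omega\in\mathbb R^J$, with Euclidean norm $|\omega|$, let $H_\omega=z^3\sum_j\omega_j(G_j''+G_j')$. We claim that

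$$
\|H_\omega^{(l)}\|\le C_l\rho^{7/2}U^{l+2}|\omega|,\qquad\|H_\omega\|\ge c\rho^{7/2}U^2|\omega|. \tag{6.12}
$$

The function $\Pi(z)=\sum_j\omega_je^{iu_jz}$ has period $\rho$. By Parseval's identity, the integral of $|\Pi^{(l)}|^2$ over any interval of length $\rho$ is of exact order $\rho U^{2l}|\omega|^2$. Summing over such intervals and using (6.8)–(6.10), we get

$$
\big\|(z^3)^{(l_0)}\,\big[\mu*(w^{(l_1)}\Pi^{(l_2)})\big]\big\|\le C\rho^{7/2-l_0}U_0^{l_1}U^{l_2}|\omega|.
$$

There is an additional factor $N^{-\epsilon}$ if $\mu$ is replaced by $\mu-\delta_0$. Leibniz's rule now proves the first claim. With (6.5), it also gives

$$
\|H_\omega-z^3\Re(w\Pi'')\|\le CN^{-\epsilon}\rho^{7/2}U^2|\omega|.
$$

Next,

$$
2\|z^3\Re(w\Pi'')\|^2=\|z^3w\Pi''\|^2+\Re\int z^6w^2(\Pi'')^2\,dz.
$$

The first term is at least $c\rho^7U^4|\omega|^2$, because $|w|\ge c$ on $[\rho,2\rho]$. In the second, expand the square and integrate each term by parts $l$ times. By (6.8), the result is at most $C_l\rho^7U^4(U_0/U)^lJ|\omega|^2$ in modulus. This is negligible for a large fixed $l$, and (6.12) follows.

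*Step 4: the hypotheses.* Let $\eta=\epsilon_2U^{-r-5/2}\rho^{-4}$. For $\omega\in[0,1]^J$, take $\sigma=\overline\sigma$ and

$$
\nu_\omega=\bar\nu+\epsilon_1\rho^{r-7/2}W(z/\rho)\Xi(z)+\eta\sum_j\omega_j(G_j''+G_j'). \tag{6.13}
$$

Here $\epsilon_1$ and then $\epsilon_2$ are chosen as small constants.

By (6.11), the last term is bounded by $C\epsilon_2U^{1/2-r}\rho^{-3}W(z/\rho)\Xi(z)$. Since $\rho U\ge1$ and $r\ge1/2$, it is dominated by the middle term. Thus $\nu_\omega\ge\bar\nu$ and

$$
\int|z|e^{|z|^{p_1}}(\nu_\omega-\bar\nu)\,dz\le C\epsilon_1\rho^{r-3/2}\le C\epsilon_1.
$$

After multiplication by $z^3$, the middle term has $l$th derivative of norm at most $C_l\epsilon_1\rho^{r-l}$. By interpolation, its $H^r$ norm is at most $C\epsilon_1$. Likewise, (6.12) gives $\|\eta H_\omega\|_{H^r}\le C\epsilon_2$. All the models (6.13) are therefore admissible.

Suppose two vertices of the cube differ in one coordinate. By Step 2, their log-prices differ by at most $C\eta$ at every quote. By A3, the Kullback–Leibler divergence between the two laws of the data is at most $CN\eta^2$. This is bounded by (6.4).

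Assouad's lemma ([18], Theorem 2.12) says that, under such a bound, every estimator of a vertex has maximal expected Hamming loss at least $cJ$. By (6.12), the targets of any two vertices satisfy

$$
\|h_\omega-h_{\omega'}\|^2\ge cU^{-2r}|\omega-\omega'|^2/J.
$$

Applying the lemma to the vertex whose target is nearest to $\hat h$ gives the lower bound $cU^{-2r}$. □

### 6.3. *Proof of Theorem 1: upper bounds.*

*Step 1: short-dated quotes.* For $k\ne0$, let $\Gamma(k)=\int F_k(z)\nu(z)\,dz$. By A2,

$$
\Gamma(k)+|k\Gamma'(k)|\le Ce^{-|k|}. \tag{6.14}
$$

For fixed $k\ne0$, we have $o_T(k)/T\to\Gamma(k)$ as $T\to0$, uniformly over $\mathcal M_p$. To see this, smooth $F_k$ on $[k-\epsilon,k+\epsilon]$, where $\epsilon<|k|/2$, changing it by at most $C\epsilon$. By Chebyshev's inequality and A2, this changes $o_T(k)/T$ and $\Gamma(k)$ by at most $C_k\epsilon$. For the smoothed payoff, two applications of Dynkin's formula bound the difference by $C_{k,\epsilon}T$.

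Let $\mathcal K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil$. For $U\ge1$, put $\mathcal K_U(y)=U\mathcal K(Uy)$. Then $\|h-h*\mathcal K_U\|\le CU^{-r}$. Set

$$
g_y(k)=k^3\mathcal K_U(y-k),\qquad f_y=g_y''-g_y'.
$$

Integration by parts gives the spanning identity $g_y(z)=\int f_y(k)F_k(z)\,dk$ of [3]. Hence $h*\mathcal K_U(y)=\int f_y\Gamma\,dk$.

Partition $[-K,K]$ into cells of lengths $\Delta_i\le1/U$, with zero as an endpoint. Place one quote of maturity $T$ at each midpoint $k_i$, and set

$$
\tilde h(y)=T^{-1}\sum_i\Delta_if_y(k_i)e^{-k_i}\widehat O_i,\qquad|y|\le K-1/U.
$$

Write $d=|y|+1/U$, and let $\Delta(y)$ be the largest length of a cell meeting $[y-1/U,y+1/U]$. We have $|f_y(k)|\le C|k|U^3d^2$ and $|f_y'|\le CU^4d^3$. By (6.14), both the supremum and the total variation of $f_y\Gamma$ are at most $CU^3d^3e^{-|y|}$.

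In the limit $T\to0$, the variance of $\tilde h(y)$ is thus at most $C\Delta(y)U^5d^6e^{-2|y|}$. The squared Riemann sum error is at most $C\Delta(y)^2U^6d^6e^{-2|y|}$, which is of no larger order. There are finitely many strikes, so we may choose $T=T_N$, independently of the model, such that

$$
\mathbb E\big(\tilde h(y)-h*\mathcal K_U(y)\big)^2\le C\Delta(y)U^5d^6e^{-2|y|}. \tag{6.15}
$$

*Step 2: the first regime.* Take $U=N^{1/(2r+5)}$ and $K=\ln^2N$. Use $2\lfloor N/2\rfloor$ cells whose endpoints are equally spaced in $\arctan k$, so that $\Delta(y)\le C(1+y^2)/N$. Estimate $h(y)$ by $\tilde h(y)$ for $|y|\le K-1$ and by zero elsewhere. On the latter set, the norm of $h*\mathcal K_U$ is at most $CU^{1/2}e^{-K}$ by A2. Hence the risk is at most

$$
C(U^{-2r}+U^5/N)\le CN^{-2r/(2r+5)}.
$$

This completes part (a), and part (b) when $\gamma=1/(2r+5)$.

*Step 3: the other regimes.* Now $\alpha>1/(2r+5)$, so $p>2$. Apply Theorem 2 with maturity one and with $N'=\lfloor N^{\kappa\wedge1}/2\rfloor$ in place of $N$. This design belongs to $\mathcal D_N(\kappa)$. Under A3, condition (4.2) fails with probability at most $CN'e^{-N'}$, and the loss is always bounded. If $\gamma=\alpha/2$, then (4.3) with $\rho=0$ gives the result.

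In the remaining case, $\gamma=(1+8\alpha)/(2r+13)\in(\alpha/2,\alpha)$. Take $U=N^\gamma$ and $\rho=N^{\gamma-\alpha}$. Then $1\le\rho U\le N^{5/13}$. On $|z|\ge\rho$, the estimator of Theorem 2 has risk at most $(\ln N)^CU^{-2r}$. On $|z|<\rho$, use $\tilde h$ with $K=2\rho$ and $2\lfloor N/4\rfloor$ equal cells. By (6.15), the risk there is at most

$$
C(U^{-2r}+U^5\rho^8/N)\le CN^{-2r\gamma}.\qquad\square
$$

### 6.4. *Proof of Theorem 2.*

Choose a sequence of models in $\mathcal M_p$ whose vectors of log-prices are dense among all such vectors. Let $\hat h$ be the target of the first model whose log-prices are all within $2N$ of the $\ln|\widehat O_i|$. Put $\hat h=0$ if there is none. Under (4.2), there is one.

It therefore suffices to bound $g=h_1-h_2$ for two models whose log-prices differ by at most $3N$ on the design. Put $L=\psi_1-\psi_2$ and $\delta=1/\ln^2N$. Note that $1<q<2$. The symbols $\Theta$, $P$ and $U$ are defined anew in this proof.

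*Step 1: many real points at which $L$ is moderate.* Let $I_i(k)=\sup_\theta(\theta k-T\psi_i(\theta))$, with maximizer $\theta_i(k)=I_i'(k)$. Evaluating each supremum at the other maximizer gives

$$
TL(\theta_1(k))\le I_2(k)-I_1(k)\le TL(\theta_2(k)). \tag{6.16}
$$

For large $|k|$, (6.1) and Lemma 1(iii) give $|\theta_i(k)|\ge2$ and $|\theta_i(k)|^q\le C\ln|k|$. By (6.2) and Lemma 2, $\ln o^i_T(k)=-I_i(k)+O(\ln|k|)$. Thus

$$
|I_1(k)-I_2(k)|\le CN\qquad\text{at design points with }|k|\ge N^4. \tag{6.17}
$$

Let $\Theta=c_1(N\delta)^{1/q}$. By (6.1), we can fix $c_1$ so small that $T|\psi_i'|\le e^{N\delta/4}$ on $[-\Theta,\Theta]$. We claim that, for each real $\theta$ with $2\le|\theta|\le\Theta$, there is a real $\theta'$ with

$$
|\theta'-\theta|\le C\delta|\theta|^{1-q},\qquad|L(\theta')|\le CN^5. \tag{6.18}
$$

Take $\theta>0$; the other sign is symmetric. Label the models so that $\psi_1'(\theta)\ge\psi_2'(\theta)$. If $T\psi_1'(\theta)\le N^4$, take $\theta'=\theta$ and use $0\le\psi_i(\theta)\le\theta\psi_i'(\theta)$.

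Otherwise, let $k$ be the smallest design point not below $T\psi_1'(\theta)$, and let $k'=e^\delta k$ be the next one. Then $\theta_i(k)\ge\theta$ for both models. By Lemma 1(iii), $(\ln\psi_1')'\ge c\theta^{q-1}$ on $[\theta,\infty)$. Hence

$$
\theta_1(k)\le\theta_1(k')\le\theta+C\delta\theta^{1-q}.
$$

Convexity of the $I_i$ and (6.17) give

$$
\theta_2(k)\le\frac{I_2(k')-I_2(k)}{k'-k}\le\theta_1(k')+\frac C{\delta N^3}.
$$

So both $\theta_i(k)$ are within $C\delta\theta^{1-q}$ of $\theta$. By (6.16), some $\theta'$ between them satisfies $TL(\theta')=I_2(k)-I_1(k)$. This proves (6.18).

*Step 2: continuation to a hyperbolic region.* By (6.1), we can take $H=C_2\Theta^q$ such that $|L|\le e^{H/2}$ on the disc $|s|\le\Theta$. Set

$$
\ell=4\lceil\ln N\rceil,\qquad P=\frac{\Theta^2}{2\ell H},\qquad\Phi(s)=L(s)\exp\big(-H(s/\Theta)^\ell\big).
$$

Since $2/q-1=1-2/p$, we have

$$
N^{1-2/p}/\ln^3N\le P\le N^{1-2/p}. \tag{6.19}
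$$

Let $B=N^6\vee\sup_{[-\Theta,\Theta]}|\Phi|$. On the imaginary diameter, (6.1) gives $|\Phi|\le C\Theta^2\le B$. At a boundary point $s=\theta+iu=\Theta e^{i\varphi}$,

$$
\ln|\Phi(s)|\le H(1-\cos\ell\varphi)\le H\ell|\sin2\varphi|=|\theta u|/P.
$$

The second inequality uses that $\ell$ is a multiple of four. Applying the maximum principle to $\Phi(s)e^{\pm is^2/(2P)}$ in each quarter disc, we obtain

$$
|\Phi(\theta+iu)|\le Be^{|\theta u|/P},\qquad|\theta+iu|\le\Theta. \tag{6.20}
$$

We next bound $B$. For real $\theta$ with $1\le|\theta|\le\Theta-1$, consider the disc about $\theta$ of radius $|\theta|^{1-q}/\ln N$. On it, the exponent in (6.20) is at most $C(|\theta|/\Theta)^{2-q}\le C$. Cauchy's estimate gives

$$
|\Phi'(\theta)|\le CB|\theta|^{q-1}\ln N.
$$

Together with (6.18), this yields $|\Phi(\theta)|\le CN^5+CB/\ln N$ for $2\le|\theta|\le\Theta-2$. For $|\theta|\le2$, we have $|\Phi|\le C$. For $\Theta-2\le|\theta|\le\Theta$, we have $(\theta/\Theta)^\ell\ge1/2$ and so $|\Phi|\le1$. Therefore $\sup_{[-\Theta,\Theta]}|\Phi|\le B/2$, which forces $B=N^6$.

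Since $H2^{-\ell}\le1$, we have $|L|\le e|\Phi|$ on $|s|\le\Theta/2$. Recall that $L'''=\mathcal Lg$. Cauchy's estimate with radius $1/N$ now gives

$$
|\mathcal Lg(\theta+iu)|\le CN^9e^{|\theta u|/P},\qquad|\theta+iu|\le\Theta/3. \tag{6.21}
$$

*Step 3: inversion.* Fix a multiple $j\ge r$ of four. For $U\ge1$, put

$$
g_U(z)=\frac1{2\pi i}\int_{i\mathbb R}e^{-sz}\,\mathcal Lg(s)\,e^{-(s/U)^j}ds.
$$

This is the convolution of $g$ with a rescaled Schwartz kernel. By A1 and A2,

$$
\|g-g_U\|\le CU^{-r},\qquad\|g_U\|_{L^1}\le C,\qquad\|g_U\|_\infty\le CU^{1/2}\|g\|. \tag{6.22}
$$

Let $\rho_0=P^{-1/2}\ln^3N$. For $\rho\in[\rho_0,1]$, take $U=\rho P/\ln^3N$ and $\lambda=\rho^{-1}\ln^2N\le U$. The rectangle $|\theta|\le\lambda$, $|u|\le U\ln N$ lies in the disc of (6.21). On it,

$$
|\theta u|\le P,\qquad|e^{-(s/U)^j}|\le Ce^{-(u/U)^j/2}.
$$

For $|z|\ge\rho$, move the part $|u|\le U\ln N$ of the contour to $\theta=\lambda\operatorname{sgn}z$. The shifted part contributes at most $CN^{10}e^{-\lambda\rho}$. The horizontal sides and the rest of the imaginary axis, where $|\mathcal Lg|\le C$, contribute at most $CN^{10}e^{-(\ln N)^4/2}$. Thus $|g_U(z)|\le CN^{10}e^{-\ln^2N}$ for $|z|\ge\rho$. The first two bounds in (6.22) then give

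$$
\int_{|z|\ge\rho}g^2\,dz\le C(\rho P/\ln^3N)^{-2r},\qquad\rho_0\le\rho\le1. \tag{6.23}
$$

Finally, use (6.22) with $U=c/\rho_0$ and $c$ small. Together with (6.23) at $\rho_0$, it gives

$$
\|g\|\le\|g1_{\{|z|\ge\rho_0\}}\|+\|g-g_U\|+\sqrt{2\rho_0}\,\|g_U\|_\infty\le C\rho_0^r+\tfrac12\|g\|.
$$

Hence $\|g\|^2\le C\rho_0^{2r}$. With (6.19) and (6.23), this proves (4.3). □

### 6.5. *Proof of Theorem 3.*

(a) Here the constants may depend on the two models. Let $L=\psi_1-\psi_2$, $|\theta|\ge2$ and $k=T\psi_1'(\theta)$. Apply (6.2) to both models, using Lemma 2 for the first and $\phi_\theta\le1$ for the second. This gives

$$
TL(\theta)\le\ln\big(O^1_T(k)/O^2_T(k)\big)+C|\theta|^q.
$$

Exchanging the models and using $q\le2$, we get $|L(\theta)|\le C(1+\theta^2)$ on $\mathbb R$.

In the first quadrant, let $\Phi(s)=L(s)/(1+s)^2$. It is bounded on both half-axes, and $|\Phi(\theta+iu)|\le Ce^{C\theta^2}$ by (6.1). For $\epsilon>0$, the function $\Phi(s)e^{i\epsilon s^2}$ is bounded in the sector $2\epsilon u\ge C\theta$. The rest of the quadrant is a sector of opening less than $\pi/2$, in which the function has order at most two. It is bounded there by the Phragmén–Lindelöf principle.

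Being bounded in the whole quadrant, the function is bounded by its supremum on the two half-axes. That supremum does not depend on $\epsilon$, so letting $\epsilon\to0$ shows that $\Phi$ is bounded. Reflections of this argument cover the other quadrants. Hence $L$ is a polynomial of degree at most two, and $\mathcal L(h_1-h_2)=L'''=0$.

(b) Choose $p<p_1<p'<2$. Define $w$ by (6.6) with $\rho=1$, $P=0$ and $\zeta=e^{-i\pi p'/4}/\cos(\pi p'/4)$. Now $\Re(\zeta e^{ip'\varphi})\ge1$ on $[0,\pi/2]$, so (6.7) holds in the whole quadrant. For $G=\Re w$ and real $\theta$, rotation of the contour gives

$$
\mathcal LG(\theta)=\Re\Big(i\int_0^\infty e^{i\theta y}w(iy)\,dy\Big).
$$

The integral is the Fourier transform of a Schwartz function, so $\theta^2|\mathcal LG(\theta)|\le C$ on $\mathbb R$.

Take $\sigma=\overline\sigma$ and $\nu_t=\bar\nu+\epsilon_1W\Xi+\epsilon_2t(G''+G')$. For small $\epsilon_1$, and then small $\epsilon_2$, these models are admissible and distinct. Integrating (6.3) proves the claim. □

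### 6.6. *Auxiliary results.*

**LEMMA 1.** *There is $C_0\ge1$ such that, with $m=C_0|\theta|^{q-1}$, the following hold for all models in $\mathcal M_p$ and all $|\theta|\ge2$.*

(i) *The mass of $\nu^\theta$ on $\{z_\theta\le z\operatorname{sgn}\theta\le m\}$ is at least $M_\theta^2/(2R)$. In particular, $\psi''(\theta)\ge cM_\theta^2$.*

(ii) $\int|z|^3\nu^\theta(z)\,dz\le2m\psi''(\theta)$.

(iii) $cM_\theta^2\le\psi'(\theta)\operatorname{sgn}\theta\le C|\theta|^{1-q}\psi''(\theta)$.

**PROOF.** By A2, the mass of $\nu^\theta$ on $\{z\operatorname{sgn}\theta\ge z_\theta\}$ is at least $M_\theta^2/R$. For large $C_0$ and $|z|>m$, we have $|\theta z|\le|z/b|^p/2$. Hence

$$
\int_{|z|>m}|z|^3\nu^\theta(z)\,dz\le R\sup_{|z|\ge C_0}z^2e^{-|z/b|^p/2}.
$$

This tends to zero as $C_0\to\infty$, which gives (i) and (ii).

For (iii), write

$$
\psi'(\theta)=\sigma^2(\theta-\tfrac12)+\int(ze^{\theta z}-e^z+1)\nu(z)\,dz.
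$$

The first term and the integrand have the sign of $\theta$. On $\{z\operatorname{sgn}\theta\ge z_\theta\}$, the integrand has modulus at least $ce^{\theta z}$. This proves the lower bound. Splitting the integral at $|z|=z_\theta/4$ gives

$$
|\psi'(\theta)|\le C|\theta|+RM_\theta+4\psi''(\theta)/z_\theta,
$$

and the upper bound follows from (i). □

**LEMMA 2.** *Consider a model in $\mathcal M_p$. Suppose that $T\le1$, $|\theta|\ge2$, $\theta k\ge0$ and $|T\psi'(\theta)-k|\le C_1\sqrt V$. Then, with $C$ depending also on $C_1$,*

$$
0\le D:=-\ln\mathbb E_\theta\phi_\theta(Y)\le C\big(|\theta|^q+\ln(1/T)\big).
$$

**PROOF.** Let $f_0$ be the normal density with the mean and variance of $Y$ under $\mathbb Q_\theta$. By Lemma 1(ii), the characteristic exponents of $Y$ and $f_0$ differ by at most $mV|v|^3/3$ at frequency $v$. Hence

$$
|\mathbb E_\theta e^{ivY}-f_0^*(v)|\le mV|v|^3e^{-Vv^2/6},\qquad|v|\le1/m. \tag{6.24}
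$$

By Esseen's smoothing inequality ([5], Section XVI.3), the two distribution functions differ by at most $Cm/\sqrt V$.

Take $\theta>0$; the other sign is symmetric. Let $A$ be a large constant. If $\sqrt V\ge Am$, then

$$
\mathbb Q_\theta(m\le Y\le Am)\ge\big(c(A-1)-C\big)m/\sqrt V\ge ce^{-C|\theta|^q},
$$

where the last step uses (6.1).

Suppose instead that $\sqrt V<Am$. By Lemma 1(i), we can write $Y=Y'+Y''$ with independent terms, where $Y''$ is compound Poisson with rate $T/(2R)$ and jumps in $[z_\theta,m]$. The mean and standard deviation of $Y'$ are $O(m)$. So $|Y'|\le A'm$ with probability at least $1/2$, for some constant $A'$. Fix an integer $j$ with $jz_\theta\ge(A'+1)m$; it does not depend on $\theta$. Requiring $Y''$ to have exactly $j$ jumps gives

$$
\mathbb Q_\theta\big(m\le Y\le(A'+j)m\big)\ge cT^j.
$$

In both cases, $\phi_\theta\ge ce^{-C|\theta|^q}$ on the interval in question. This proves the upper bound. The lower bound follows from $\phi_\theta\le1$. □

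**LEMMA 3.** *Let $p_1>p$. Let $G$ vanish on $(-\infty,0]$ and satisfy $|G(z)|\le e^{-z^{p_1}}$ for $z>0$. For every admissible model, every $T\in(0,1]$ and every $k\in\mathbb R$, with $\theta=\theta(T,k)$,*

$$
T\,|\mathbb E^{\mathbb Q}G(k-x_T)|\le C\big(1+\theta^2|\mathcal LG(\theta)|1_{\{TM_\theta\ge1\}}\big)\,o_T(k).
$$

**PROOF.** Write $M=M_\theta$. For $p_2>p$ and $\epsilon>0$, Young's inequality gives

$$
\sup_z\,(1+|z|)^3e^{|\theta z|-|z|^{p_2}}\le C_{p_2,\epsilon}M^\epsilon. \tag{6.25}
$$

By admissibility and Lemma 1(i), $|\psi'(\theta)-\bar\psi'(\theta)|\le CM\le C\sqrt{\psi''(\theta)}$. Also $|T\bar\psi'(\theta)-k|\le CT$. The hypotheses of Lemma 2 thus hold with a uniform $C_1$. We distinguish two cases, using a large constant $\theta_0$ fixed in the second.

*Case 1: $TM<1$ or $|\theta|\le\theta_0$.* Here $M\le C/T$, so Lemma 2 gives $D\le C(1+\ln(1/T))$. Choose $p_2\in(p,p_1)$ and $\tilde\nu(z)=ce^{-|z|^{p_2}}\le\bar\nu(z)$. Mark each jump of size $z$ independently with probability $\tilde\nu(z)/\nu(z)$, and let $S$ count the marked jumps up to time $T$. Mecke's formula ([7], Theorem 4.1) gives

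$$
\mathbb E^{\mathbb Q}[SF_k(x_T)]=T\,\mathbb E^{\mathbb Q}\!\int F_k(x_T+z)\tilde\nu(z)\,dz\ge cT\,\mathbb E^{\mathbb Q}|G(k-x_T)|. \tag{6.26}
$$

For the inequality, let $y=k-x_T>0$. Keep only $z\in[y+1,y+2]$ for a call, and only $z\in[-2,-1]$ for a put.

Under $\mathbb Q_\theta$, the variable $S$ is Poisson with mean $\Lambda=T\mathcal L\tilde\nu(\theta)$. By (6.25), $\Lambda\le CTM^{1/2}\le C\sqrt T$. For $t=\ln(1+1/\Lambda)$, we have $\mathbb E_\theta e^{tS}=e$. Jensen's inequality and $\phi_\theta\le1$ yield

$$
\frac{\mathbb E^{\mathbb Q}[SF_k(x_T)]}{o_T(k)}
=\frac{\mathbb E_\theta[S\phi_\theta(Y)]}{\mathbb E_\theta\phi_\theta(Y)}
\le\frac1t\ln\frac{\mathbb E_\theta e^{tS}}{\mathbb E_\theta\phi_\theta(Y)}
=\frac{1+D}t\le C.
$$

With (6.26), this proves the lemma in Case 1.

*Case 2: $TM\ge1$ and $|\theta|>\theta_0$.* Now $cM\le V\le CM^C$. Since $\nu\ge\bar\nu$ and $\bar a>a$, we have $T\nu^\theta\ge\Lambda:=cM$ on the unit interval $\{z_\theta\le z\operatorname{sgn}\theta\le z_\theta+1\}$. So $Y$ has an independent compound Poisson component with rate $\Lambda$ and jumps uniform on that interval.

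On the event that this component has at least two jumps, $Y$ has a sub-probability density $f$. The complementary event has probability $(1+\Lambda)e^{-\Lambda}\le C/V$. With $\chi(v)=|2\sin(v/2)/v|$, we have

$$
|f^*(v)|\le\Lambda^2\chi(v)^2e^{-\Lambda(1-\chi(v))}.
$$

The integral of this bound over $|v|>1/m$ is at most $C\Lambda^2e^{-c\Lambda/m^2}\le C/V$. The integral of $|f_0^*|$ over the same set is at most $2m/V$. Using (6.24) for $|v|\le1/m$ and inverting, we obtain $\|f-f_0\|_\infty\le Cm/V$.

Moreover, $f_0(0)\asymp V^{-1/2}$ and $|f_0'|\le C/V$. Hence, for any measurable $\phi$ for which the supremum below is finite,

$$
\Big|\frac{\mathbb E_\theta\phi(Y)}{f_0(0)}-\int\phi\Big|\le CmM^{-1/2}\sup_y\,(1+|y|)^3|\phi(y)|. \tag{6.27}
$$

Taking $\phi=\phi_\theta$, and fixing $\theta_0$ large, gives $\mathbb E_\theta\phi_\theta(Y)\ge cf_0(0)/\theta^2$. Taking $\phi(y)=e^{-\theta y}G(-y)$ and using (6.25) gives

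$$
|\mathbb E_\theta\phi(Y)|\le f_0(0)\big(|\mathcal LG(\theta)|+CmM^{-1/4}\big).
$$

For this choice, $\mathbb E^{\mathbb Q}G(k-x_T)=e^{T\psi(\theta)-\theta k}\,\mathbb E_\theta\phi(Y)$. Divide by (6.2) and use $\theta^2mM^{-1/4}\le C$ to finish the proof. □

## REFERENCES

[1] BELOMESTNY, D. and REISS, M. (2006). Spectral calibration of exponential Lévy models. *Finance Stoch.* **10** 449–474.

[2] BOUZIANIS, G. and HUGHSTON, L. P. (2018). Determination of the Lévy exponent in asset pricing models. arXiv:1811.07220.

[3] CARR, P. and MADAN, D. (2001). Optimal positioning in derivative securities. *Quant. Finance* **1** 19–37.

[4] CONT, R. and TANKOV, P. (2004). Nonparametric calibration of jump-diffusion option pricing models. *J. Comput. Finance* **7** 1–49.

[5] FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **II**, 2nd ed. Wiley, New York.

[6] HARDY, G. H. (1933). A theorem concerning Fourier transforms. *J. London Math. Soc.* **8** 227–231.

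[7] LAST, G. and PENROSE, M. (2017). *Lectures on the Poisson Process*. Cambridge Univ. Press, Cambridge.

[8] LIM, T. and ZHANG, Y. (2026). Random basket quotes: Minimax distributional recovery and price estimation. arXiv:2611.41688.

[9] MERTON, R. C. (1976). Option pricing when underlying stock returns are discontinuous. *J. Financ. Econ.* **3** 125–144.

[10] MIKUSIŃSKI, J. (1951). Remarks on the moment problem and a theorem of Picone. *Colloq. Math.* **2** 138–141.

[11] QIN, L. and TODOROV, V. (2019). Nonparametric implied Lévy densities. *Ann. Statist.* **47** 1025–1060.

[12] ROSSBERG, H.-J., JESIAK, B. and SIEGEL, G. (1985). *Analytic Methods of Probability Theory*. Akademie-Verlag, Berlin.

[13] SATO, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press, Cambridge.

[14] STIELTJES, T.-J. (1894). Recherches sur les fractions continues. *Ann. Fac. Sci. Toulouse* **8** J1–J122.

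[15] TODOROV, V. (2019). Nonparametric spot volatility from options. *Ann. Appl. Probab.* **29** 3590–3636.

[16] TODOROV, V. (2022). Nonparametric jump variation measures from options. *J. Econometrics* **230** 255–280.

[17] TRABS, M. (2015). Quantile estimation for Lévy measures. *Stochastic Process. Appl.* **125** 3484–3521.

[18] TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
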